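# Facets of cyclic group polyhedra based on all facets of a simple mixed-integer set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük (2006) derived the two-step MIR inequalities from one facet of a mixed-integer set with three variables, and proved that they define facets of the master cyclic group polyhedron $P(n,r)$. That facet exists only for some values of the data. We show that, for all nonintegral data with denominator $n$, *every* nontrivial facet of the three-variable set extends to a facet of $P(n,r)$ given by a closed formula. The new facets dominate the inequalities obtained by trivial fill-in, and we determine when the domination is strict. They belong to a larger family of *staircase inequalities*. For staircases whose ramps have integer length and whose flats have length at least one, we give a necessary and sufficient facet condition. We also exhibit three-variable mixed-integer sets on which one staircase inequality gives a bound $\Omega(n^{1/3})$ times that given by all scaled $k$-step MIR inequalities together.

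## 1 Introduction

A cutting plane for one row of an integer program can often be traced back to a facet of a set with very few variables. The mixed-integer rounding (MIR) inequality comes from a set with two variables. The two-step MIR inequality of Dash and Günlük [5] comes from

$$Q^2=\{v\in R,\ y,z\in Z\ :\ v+\alpha y+z\ge\beta,\ \ v,y\ge 0\}.$$

The strength of such cuts is commonly judged on Gomory's master cyclic group polyhedron [8],

$$P(n,r)=conv\Big\{w\in Z_+^{n-1}\ :\ \sum_{i=1}^{n-1} i\,w_i\equiv r \pmod n\Big\},\qquad 0<r<n .$$

Let $\alpha=\Delta/n$ and $\beta=r/n$. The main result of [5], Theorem 22 there, is that one particular facet of $Q^2$ yields a facet of $P(n,r)$, provided that $0<\Delta<r$ and $r<\Delta\lceil r/\Delta\rceil<n$. That paper asks whether the other facets of $Q^2$ also lead to interesting inequalities.

Later work took two directions. Kianfar and Fathi [10, 11] added integer variables to the set and obtained $k$-step MIR facets, again under conditions on the data. Others kept the number of variables and dropped the conditions. Agra and Constantino [1, 2] described two-integer knapsack sets and lifted their facets with superadditive functions. Closest to our work, Fukasawa, Poirrier and Xavier [7] showed that the facets of $Q^2$ arise from splits and wedges, and gave an algorithm to enumerate them. They extend these *wedge cuts* to further integer variables by trivial fill-in. As we show, the inequality obtained in this way need not be minimal.

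General theory guarantees that a facet of $Q^2$ has *some* extension to a facet of $P(n,r)$ [8, Theorem 13], but it gives no formula. Köppe and Zhou [12] construct two-slope extensions of cyclic group facets, whose breakpoints lie in a larger group.

In this paper we prove the following results.

1. For all integers $0<r,\Delta<n$, every nontrivial facet of $Q^2$ extends by a closed formula to a facet of $P(n,r)$ (Theorem 16). The group is not enlarged, and no further condition is imposed. The two-step MIR facets are a special case.
2. The extension dominates the trivial fill-in. A simple arithmetic condition tells when the two coincide, which is exactly when the trivial fill-in defines a facet (Proposition 11 and Corollary 17).
3. The extensions are staircase inequalities. We characterize the facet defining staircases among those with ramps of integer length and flats of length at least one (Theorem 19). As a consequence, if $n\ge 10p$ and $|r-ns/p|\le n/(2p)$, every nontrivial facet of $P(p,s)$ yields its own facet of $P(n,r)$ (Corollary 20).
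4. On an infinite family of sets $Q^2$, the bound given by all scaled $k$-step MIR inequalities, for all $k$, is too small by a factor $\Omega(n^{1/3})$ (Theorem 12).

The idea is to apply an MIR function to the *positions of the breakpoints* of a two-slope function. These positions are usually not integers. The two-slope theorem of Gomory and Johnson [9] therefore does not decide whether we obtain a facet of $P(n,r)$; see the discussion of Theorem 1.5 in [12].

The rest of this section recalls two known results. Section 2 lists the facets of $Q^2$, and Section 3 introduces staircase inequalities. Section 4 compares them with $k$-step MIR inequalities. Section 5 contains the facet proofs. Throughout, $\hat c=c-\lfloor c\rfloor$ and $c^+=\max\{c,0\}$.

### 1.1 Facets and perturbations

For $r\not\equiv0\pmod n$, let $S(n,r)$ be the set of functions $\pi:Z\to R$ with period $n$ such that $\pi(0)=0$ and

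$$\pi(x)+\pi(x')\ge\pi(x+x'),\qquad \pi(x)+\pi(r-x)=1\qquad\text{for all }x,x'.$$

We refer to these two properties as subadditivity and symmetry. They imply $0\le\pi\le1$, since $n\pi(x)\ge\pi(nx)=0$.

**Theorem 1** (Gomory [8]) *The nontrivial facets of $P(n,r)$ are the inequalities $\sum_i\pi(i)w_i\ge1$ in which $\pi$ is a vertex of $S(n,r)$.*

A *perturbation* of $\pi\in S(n,r)$ is a function $h:Z\to R$ with period $n$ such that $h(r)=0$, and $h(x)+h(x')=h(x+x')$ whenever $\pi(x)+\pi(x')=\pi(x+x')$. Thus $\pi$ is a vertex if and only if its only perturbation is zero. Applying subadditivity to partial sums shows that every perturbation satisfies

$$\sum_l\pi(x_l)=\pi\Big(\sum_l x_l\Big)\ \Longrightarrow\ \sum_l h(x_l)=h\Big(\sum_l x_l\Big).\tag{1}$$

### 1.2 Scaled MIR facets

For $0<b<1$, the MIR function is $f_b(\xi)=\min\{\hat\xi/b,\ (1-\hat\xi)/(1-b)\}$.

**Theorem 2** (Dash and Günlük [5, Lemma 2 and Theorem 21]) *Let $t$ be an integer such that the fractional part $b$ of $tr/n$ is nonzero. Then the $t$-scaled MIR function $x\mapsto f_b(tx/n)$ is a vertex of $S(n,r)$.*

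## 2 The three-variable set

Fix integers $0<r,\Delta<n$. We add a slack variable $u$ to the constraint of $Q^2$, scale $v$ and $u$ by $n$, and eliminate $z$. This identifies $Q^2$ with

$$Q=Q(n,r,\Delta)=\{(v,u,y)\in R_+^2\times Z_+\ :\ v-u+\Delta y\equiv r\pmod n\}.$$

After a shift of $z$, all rational nonintegral $\alpha$ and $\beta$ are covered. The set $conv(Q)$ is a polyhedron with recession cone $R^3_+$. A facet is *nontrivial* if it is not a nonnegativity constraint. Exchanging $v$ and $u$ maps $Q$ onto its *mirror image* $Q(n,n-r,n-\Delta)$. Likewise, replacing $\pi(x)$ by $\pi(-x)$ maps $S(n,n-r)$ onto $S(n,r)$ and preserves vertices.

The facial structure of $Q$ is known from [7]. We need it in an arithmetic form, which we derive here.

Let $a$ and $p\ge1$ be coprime integers with $\delta=p\Delta-an\ge0$. For $j\in Z$, define $y_j\in\{0,\dots,p-1\}$ by $ay_j\equiv j\pmod p$, and put

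$$e_j=(nj+\delta y_j)/p=\Delta y_j+n\,(j-ay_j)/p .$$

Each $e_j$ is an integer, and

$$e_j\equiv\Delta y_j \pmod n,\qquad e_{j+p}=e_j+n,\qquad e_i+e_j-e_{i+j}\in\{0,\delta\}.\tag{2}$$

Let $x\in R$, and let $(v,u,y)\in R^2_+\times Z_+$ satisfy $v-u+\Delta y\equiv x\pmod n$. Write $x-v+u=\Delta y+nz$, and call $J=ay+pz$ the *index* of the point. Then $y=y_J+lp$ for an integer $l\ge0$, and

$$x-v+u=e_J+l\delta,\qquad pv-pu+\delta y=px-nJ.\tag{3}$$

Conversely, every pair of integers $J$ and $l\ge 0$ arises in this way, with $v=(x-e_J-l\delta)^+$ and $u=(e_J+l\delta-x)^+$.

**Definition 3** *With $a,p$ as above and $m\in Z$, the triple $(a,p,m)$ is* admissible *if $e_m+\delta\le r<e_{m+1}$ and $e_m<r$. We then write*

$$\epsilon=e_{m+1}-r,\qquad s=y_{m+1},\qquad L=pr-nm .$$

**Lemma 4** *If $(a,p,m)$ is admissible, then $L>0$, and $e_{j+1}-e_j\ge-e_{-1}\ge\epsilon$ for all $j$.*

**Proof.** We have $L=p(r-e_m)+\delta y_m>0$. By (2), $e_{j+1}-e_j$ equals $-e_{-1}$ or $-e_{-1}+\delta$. Hence $\epsilon\le e_{m+1}-e_m-\delta\le-e_{-1}$. ∎

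It follows that $p\epsilon\le n$ and $\delta<n$. So $a=\lfloor p\Delta/n\rfloor$, and there is at most one admissible triple for each $p\le n$.

**Lemma 5** *For every admissible triple, the inequality*

$$p\,v+(n/\epsilon-p)\,u+\delta\,y\ \ge\ L\tag{4}$$

*defines a facet of $conv(Q)$. Every nontrivial facet is of this form, for $Q$ or for its mirror image.*

**Proof.** By (3) with $x=r$, inequality (4) is equivalent to $u\ge\epsilon(J-m)$. This is clear if $J\le m$. If $J>m$, then (3) and Lemma 4 give $u\ge e_J-r\ge\epsilon(J-m)$. Equality holds at the three affinely independent integral points

$$(r-e_m,\ 0,\ y_m),\qquad (r-e_m-\delta,\ 0,\ y_m+p),\qquad (0,\ \epsilon,\ y_{m+1})\tag{5}$$

of $Q$. So (4) defines a facet.

Conversely, let $\sigma v+\sigma'u+\gamma y\ge1$ define a facet, where $\sigma,\sigma',\gamma\ge 0$. The points $(r,0,0)$ and $(0,n-r,0)$ show that $\sigma,\sigma'>0$. Hence every point of $Q$ on the facet has $uv=0$. Take three affinely independent such points. After passing to the mirror image if necessary, two of them have $u=0$, and then the third has $u>0$.

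The first two points have different values of $y$. The difference of their vectors $(y,r-v)$ is therefore a nonzero integer multiple of a vector $(p,\delta)$ with $\delta=p\Delta-an$, $p\ge1$ and $\gcd(a,p)=1$. Both points lie on the facet, so $\sigma\delta=\gamma p$, and $\delta\ge0$.

By (3), the two points have the same index, say $m$. One of them has $l\ge1$, so $e_m+\delta\le r$. Also $1=\sigma v+\gamma y=(\sigma/p)(pr-nm)$ at these points. Thus $pr>nm$, which gives $e_m<r$ even if $\delta=0$. On $Q$ we now have

$$\sigma v+\sigma'u+\gamma y-1=(\sigma+\sigma')u-(\sigma n/p)(J-m).$$

So the facet reads $u\ge\epsilon'(J-m)$ for some $\epsilon'>0$. The point with $J=m+1$ and $l=0$ gives $(e_{m+1}-r)^+\ge\epsilon'$. Hence $(a,p,m)$ is admissible and $\epsilon\ge\epsilon'$. The third point has $u=\epsilon'(J-m)>0$ and satisfies (4), so $\epsilon'\ge\epsilon$. ∎

**Example 6** Let $\Delta<r$ and $\tau=\lceil r/\Delta\rceil$, and suppose that $r<\tau\Delta\le n$. The triple $(\tau-1,\tau,0)$ is admissible for the mirror image of $Q$, with $\delta=n-\tau\Delta$, $\epsilon=r-(\tau-1)\Delta$ and $s=\tau-1$. In the variables of $Q^2$, inequality (4) becomes $nv/\epsilon+y+\tau z\ge\tau$. This is the facet used in [5].

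## 3 Staircase inequalities

As in the lifting literature (see, e.g., [13]), it is convenient to write a subadditive function as a linear function minus a superadditive one.

**Definition 7** *A* staircase *for $(n,r)$ consists of integers $p\ge1$ and $m$ with $L=pr-nm>0$, a number $\rho>0$, and real numbers $(c_j)_{j\in Z}$ such that, for all $i$ and $j$,*

$$c_0=0,\quad c_{j+p}=c_j+n,\quad c_{i+j}\le c_i+c_j,\quad c_j+c_{m+1-j}=r+\rho,\quad \rho\le-c_{-1}.$$

*Its functions are*

$$F(x)=\max_{j\in Z}\Big\{j-\frac{(c_j-x)^+}{\rho}\Big\},\qquad \pi(x)=\frac{px-nF(x)}{L}\qquad(x\in R).\tag{6}$$

*We call $[c_j-\rho,\,c_j]$* ramp $j$, *and $[c_j,\,c_{j+1}-\rho]$* flat $j$.

We have $c_{j+1}-c_j\ge-c_{-1}\ge\rho$, so ramps and flats alternate along the line. This spacing alone implies that the maximum in (6) is attained by the term $j$ on ramp $j$ and on flat $j$. Thus $F$ rises linearly from $j-1$ to $j$ on ramp $j$, and equals $j$ on flat $j$. Note that $c_{m+1}=r+\rho$, so $r$ lies in flat $m$. Note also that $\pi$ and $F$ are additive on the same pairs.

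**Lemma 8** *The function $\pi$ is nonnegative and subadditive on $R$. It has period $n$, and satisfies $\pi(0)=0$ and $\pi(x)+\pi(r-x)=1$. In particular, its restriction to $Z$ belongs to $S(n,r)$.*

**Proof.** Clearly $F(0)=0$ and $F(x+n)=F(x)+p$. The inequality

$$(c_{i+j}-x-x')^+\le(c_i-x)^++(c_j-x')^+$$

shows that $F$ is superadditive. The map $x\mapsto r-x$ sends ramp $j$ onto ramp $m+1-j$, and flat $j$ onto flat $m-j$. Hence $F(x)+F(r-x)=m$. Finally, a bounded subadditive function is nonnegative. ∎

Consequently the *staircase inequality* $\sum_i\pi(na_i)x_i\ge1$ is valid for any row $\sum_i a_ix_i+z=r/n$ with $x_i\in Z_+$ and $z\in Z$. Once the $c_j$ are given by a formula, a coefficient is found by binary search over one period, in $O(\log p)$ steps.

### 3.1 The staircase of a facet of $Q$

The numbers $e_j$ satisfy all conditions of Definition 7 with $\rho=\epsilon$, except possibly $e_j+e_{m+1-j}=r+\epsilon$. We restore this condition by replacing the term $y_j$ in $e_j$ with an MIR function of $y_j$.

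**Definition 9** *Let $(a,p,m)$ be admissible. Put*

$$\rho=\begin{cases}\epsilon&\text{if }\epsilon\ge2,\\ \max\{1,\ p-\delta s\}/p&\text{if }\epsilon=1,\end{cases}\qquad \lambda=\rho-\epsilon+\frac{\delta s}{p},$$

*and*

$$c_j=\frac{nj}{p}+\lambda\,\theta(j),\qquad\text{where}\quad\theta(j)=\min\Big\{\frac{y_j}{s},\ \frac{p-y_j}{p-s}\Big\}.$$

*If $s=0$, then $\lambda=0$, and we take $\theta=0$.*

In all cases $0<\rho\le\epsilon$ and $0\le\lambda\le\delta s/p$. For $\epsilon\ge2$ the formula simplifies to $c_j=e_j-\delta\,(y_j-s)^+/(p-s)$.

**Lemma 10** *The data in Definition 9 form a staircase. It satisfies $c_j\le e_j$ and $F(e_j)=j$ for all $j$, and*

$$L\pi(1)=p,\qquad L\pi(-1)=n/\epsilon-p,\qquad L\pi(\Delta)=\delta.\tag{7}$$

**Proof.** Suppose that $s>0$. Since $y_j\equiv y_1j\pmod p$, Theorem 2 shows that $\theta$ is a vertex of $S(p,m+1)$. Together with $n(m+1)/p+\lambda=r+\rho$, this gives the first four conditions of Definition 7. If $s=0$, they are immediate. From $\lambda\theta(j)\le\delta y_j/p$ we get $c_j\le e_j$. Hence $-c_{-1}\ge-e_{-1}\ge\epsilon\ge\rho$, by Lemma 4.

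Since $e_j\ge c_j$, we have $F(e_j)\ge j$. By (2), $r-e_j\ge e_m+\delta-e_j\ge e_{m-j}$, so $F(r-e_j)\ge m-j$. The two values sum to $m$, and therefore $F(e_j)=j$.

To prove (7), we first bound $F$ from below at three points. Clearly $F(1)\ge0$. Next, $F(-1)\ge-1/\epsilon$: this follows from $\rho=\epsilon$ if $\epsilon\ge2$, and from $c_{-1}\le-1$ if $\epsilon=1$. Finally, $y_a\le1$ gives $\Delta=(na+\delta)/p\ge e_a$, so $F(\Delta)\ge a$.

Thus (7) holds with "$\le$" in all three places. At each point $(v,u,y)$ in (5) we then have

$$1=\pi(r)\le v\pi(1)+u\pi(-1)+y\pi(\Delta)\le1 .$$

Each coordinate is positive at one of these points, so equality holds throughout (7). ∎

### 3.2 The trivial fill-in

The relaxation procedure of [5] writes each coefficient $x$ of a row as $v-u+\Delta y$ modulo $n$, and then applies a facet of $Q$. With the best such choice, the facet (4) gives the *trivial fill-in*

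$$\phi(x)=\frac1L\min\big\{pv+(n/\epsilon-p)u+\delta y\ :\ v-u+\Delta y\equiv x \pmod n,\ (v,u,y)\in R_+^2\times Z_+\big\}.$$

By (3), the objective equals $px-n(J-u/\epsilon)$, and the least $u$ with index $J$ is $(e_J-x)^+$. Hence

$$L\phi(x)=px-nF_0(x),\qquad F_0(x)=\max_j\{j-(e_j-x)^+/\epsilon\}.$$

For the triple in Example 6, $\phi(-x)$ is the two-step MIR function of [5], evaluated at $x/n$.

**Proposition 11** *Let $\pi$ be the function given by Definition 9. Then $\pi\le\phi$ on $Z$, and on all of $R$ if $\epsilon\ge2$. The two functions agree on $Z$ if and only if $\delta=0$ or $s=p-1$.*

**Proof.** For integral $x$, the minimum defining $\phi(x)$ is attained at an integral point. So $\pi(x)\le\phi(x)$ by (7) and subadditivity. If $\epsilon\ge2$, then $\rho=\epsilon$ and $c_j\le e_j$, so $F\ge F_0$ on $R$.

If $\delta=0$ or $s=p-1$, then $e_j+e_{m+1-j}=e_{m+1}$ for all $j$. Thus $(e_j)$ is itself a staircase with ramp length $\epsilon$, and $\phi$ is symmetric. As $\pi\le\phi$ on $Z$ and $\pi$ is symmetric too, they agree on $Z$.

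Otherwise choose $j$ with $y_j=p-1$. Then $y_{m+1-j}=s+1$, and $e_j+e_{m+1-j}=e_{m+1}+\delta$. For $x=e_j-1$ we have $F_0(x)=j-1/\epsilon$. Moreover,

$$r-x=e_{m+1-j}-\epsilon-\delta+1\le e_{m+1-j}-\epsilon,$$

so $F_0(r-x)\le m-j$. Hence $\phi(x)+\phi(r-x)>1$, and $\phi\ne\pi$ on $Z$. ∎

## 4 Comparison with $k$-step MIR inequalities

Scaled MIR cuts alone can give arbitrarily poor bounds; see Basu and Molinaro [4]. We show that on $Q$ this remains true if any number of MIR steps is allowed.

Say that $\psi$ is of *MIR type* if $\psi(x)=g(tx/n)$, where $t$ and $g$ are as follows.

- The integer $t$ is such that the fractional part $b$ of $tr/n$ is nonzero.
- The function $g:R\to R_+$ is continuous, piecewise linear and subadditive, and has period 1.
- On $[b,1]$ we have $g(\xi)=(1-\xi)/(1-b)$.

The scaled MIR, two-step MIR [5] and $k$-step MIR [10] functions are all of this type, whatever their parameters, because the later steps change the MIR function only on $[0,b]$. As usual, continuous variables receive the slopes at the origin. So the cut given by $\psi$ for $Q$ is

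$$\sigma v+\sigma'u+\psi(\Delta)\,y\ge1,\qquad \sigma=\lim_{x\downarrow0}\frac{\psi(x)}x,\quad\sigma'=\lim_{x\downarrow0}\frac{\psi(-x)}x .\tag{8}$$

**Theorem 12** *For infinitely many $n$ there are $r$, $\Delta$ and a facet (4) of $conv(Q)$ with the following property. Some nonnegative point satisfies (8) for every $\psi$ of MIR type, while the left-hand side of (4) at this point is less than $14L/(n^{1/3}-1)$.*

**Proof.** Let $p\ge17$ be prime, and put $q=\lfloor\sqrt p\rfloor\ge4$. Choose $n$ with $pq\le n<p(q+1)$ and $qn\equiv2\pmod p$. Set

$$\Delta=n-\frac{qn-2}{p},\qquad r=\frac{qn-2}{p}+1,\qquad a=p-q,\qquad m=q-1 .$$

Then $\delta=2$, $y_q=p-1$ and $e_q=r+1$. Also $0\le e_j-nj/p<2$ for all $j$, and $0<r-qn/p<1$. Since $n/p\ge4$, the triple $(a,p,m)$ is admissible. Inequality (4) reads

$$pv+(n-p)u+2y\ge L=n+p-2.$$

At the point $(10,0,2p)$ the left-hand side is $14p<14L/q$. Since $n<(q+1)^3$, it remains to show that this point satisfies (8).

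Let $\psi$ be of MIR type. If $\psi(\Delta)\ge1/(2p)$ we are done, so assume otherwise. Then $\psi(e_j)\le y_j\psi(\Delta)<1/2$ for all $j$. We show that $\sigma\ge1/10$. Put $T=|t|$. Note that $\psi$ has period $n/T$, that $\psi(r)=1$, and that $\psi(x)\le\sigma x$ for $x\ge0$.

*Case 1: $p$ divides $T$.* Then $\psi(qn/p)=0$, so $1=\psi(r)\le\sigma(r-qn/p)\le\sigma$.

*Case 2: $p$ does not divide $T$, and $T\ge q/2$.* The numbers $nj/p+ni/T$, with $i,j\in Z$, are all the multiples of $n/(pT)$, and $n/(pT)<3$. One of them lies in $(r-5,r-2]$. The corresponding point $x=e_j+ni/T$ lies in $(r-5,r]$. Hence $1\le\psi(x)+\psi(r-x)<1/2+5\sigma$.

*Case 3: $T<q/2$.* We have $r/n<(q^2+1)/(pq)\le1/q$. So $Tr/n<1/2$, and therefore $1-b\ge Tr/n$. As $g\ge1/2$ on $[b,(1+b)/2]$, we get $\psi\ge1/2$ on an interval of length at least

$$r/2>qn/(2p)\ge n/p+2 .$$

This interval contains some $e_j$, a contradiction. So this case does not occur. ∎

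In this family $s=p-1$. Hence $\phi$ is a staircase function, and the cut (8) formed from $\phi$ is exactly (4). One staircase inequality therefore closes the whole gap.

## 5 Facets of master cyclic group polyhedra

We now decide when a staircase inequality defines a facet of $P(n,r)$. In this section $\pi$ is restricted to $Z$. We treat a perturbation first on the flats and then on the ramps. The second step leads to the following notion.

**Definition 13** *Consider a staircase in which $\rho$ is an integer. A triple $(i,j,k)$ is* tight *if*

$$i+j+k=m+1,\qquad c_i+c_j+c_k=c_{m+1},\qquad \hat c_i+\hat c_j+\hat c_k\le\rho .$$

*The staircase is* rigid *if $d=0$ is the only real sequence of period $p$ such that*

$$d_j=0\ \text{ whenever }c_j\in Z,\qquad d_i+d_j+d_k=0\ \text{ for all tight triples.}\tag{9}$$

Since $c_{m+1}=r+\rho$ is an integer, the second condition on a tight triple forces $\hat c_i+\hat c_j+\hat c_k\in\{0,1,2\}$. The third condition is therefore automatic when $\rho\ge2$.

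**Lemma 14** *Suppose that $\rho$ is an integer and the staircase is rigid. If a perturbation $h$ of $\pi$ vanishes at all integer points of the flats, then $h=0$.*

**Proof.** We have $F(-\rho)=\rho F(-1)$, and $-\rho$ lies in flat $-1$. So $h(-1)=0$ by (1). If the integers $x-1$ and $x$ lie in the same ramp, then $F(x-1)=F(x)+F(-1)$, and hence $h(x-1)=h(x)$. Thus $h$ takes a single value $d_j$ on the integer points of ramp $j$. The sequence $d$ has period $p$. If $c_j\in Z$, then $d_j=h(c_j)=0$.

Let $(i,j,k)$ be tight. The integers

$$\lfloor c_i\rfloor,\qquad\lfloor c_j\rfloor,\qquad r-\lfloor c_i\rfloor-\lfloor c_j\rfloor=c_k-\rho+\hat c_i+\hat c_j$$

lie in ramps $i$, $j$ and $k$. Their $F$-values sum to $m+1-(c_{m+1}-r)/\rho=m=F(r)$. By (1), $d_i+d_j+d_k=h(r)=0$. So $d$ solves (9), and $d=0$. ∎

**Lemma 15** *Suppose that a staircase has integral $\rho\ge2$ and $c_j=nj/p+\lambda\theta(j)$, where $\theta$ is a vertex of $S(p,m+1)$. Then it is rigid.*

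**Proof.** Let $d$ solve (9). Then $d_0=d_{m+1}=0$. Suppose that $\theta(i)+\theta(j)=\theta(i+j)$, and put $k=m+1-i-j$. Both $(i,j,k)$ and $(0,i+j,k)$ are tight, so $d_i+d_j=d_{i+j}$. Hence $d$ is a perturbation of $\theta$, and $d=0$. ∎

### 5.1 Facets obtained from $Q$

We can now prove the main result.

**Theorem 16** *Let $0<r,\Delta<n$ be integers, and let $(a,p,m)$ be admissible. The function $\pi$ given by Definition 9 and (6) defines a facet $\sum_i\pi(i)w_i\ge1$ of $P(n,r)$.*

*Consequently, for every nontrivial facet $\sigma v+\sigma'u+\gamma y\ge1$ of $conv(Q)$, this formula, applied to $Q$ or to its mirror image, gives a facet of $P(n,r)$ with $\pi(1)=\sigma$, $\pi(n-1)=\sigma'$ and $\pi(\Delta)=\gamma$.*

**Proof.** The second statement follows from the first, Lemma 5 and (7). For the first, let $h$ be a perturbation of $\pi$. We must show that $h=0$.

By (7) and (1), each point in (5) satisfies $vh(1)+uh(-1)+yh(\Delta)=h(r)=0$. These points are affinely independent and lie on a plane that misses the origin, so they are linearly independent. Hence $h(1)=h(-1)=h(\Delta)=0$.

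By Lemma 10, $L\pi(e_j)=pe_j-nj=\delta y_j$, so $\pi(e_j)=y_j\pi(\Delta)$. As $e_j\equiv y_j\Delta\pmod n$, property (1) gives $h(e_j)=0$. By (7) we also have $F(1)=0$. Therefore $h(x+1)=h(x)$ whenever $x$ and $x+1$ lie in the same flat. Flat $j$ contains $e_j$, so $h$ vanishes at all integer points of the flats. We now distinguish three cases.

*Case 1: $\lambda=0$.* Then $c_j=nj/p$. The function in (6) has period $n/p$. It rises linearly from 0 to 1 on $[0,n/p-\rho]$, and falls linearly to 0 on $[n/p-\rho,n/p]$. The fractional part of $pr/n$ is $L/n=1-p\rho/n\in(0,1)$. So $\pi$ is the $p$-scaled MIR function, and Theorem 2 applies.

*Case 2: $\lambda>0$ and $\epsilon\ge2$.* Then $s>0$, and $\theta$ is a vertex of $S(p,m+1)$. Lemmas 15 and 14 give $h=0$.

*Case 3: $\lambda>0$ and $\epsilon=1$.* Then $s>0$, $\rho=1/p$ and $L=n+\delta s-p$. Put $K=p-s$. We determine the integers that lie in the interior of a ramp.

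If $y_j\le s$, then $e_j-c_j=(1-\rho)y_j/s$. So ramp $j$ is contained in $[e_j-1,e_j]$, and its interior contains no integer.

If $y_j=p-k$ with $0<k<K$, then

$$c_j=e_j-\delta+(\delta-1+\rho)\,k/K .$$

For an integer $x$ we can write $c_j-x=N/K+\rho k/K$, where $N=K(e_j-\delta-x)+(\delta-1)k$ is an integer. Since $\rho\le1/K$, we have $0<c_j-x<\rho$ if and only if $N=0$. Such an $x$ exists exactly when $k$ is a multiple of $k_0=K/\gcd(K,\delta-1)$. In that case $x=e_j-\delta+(\delta-1)k/K$ and $F(x)=j-k/K$, which gives

$$L\pi(x)=\delta(p-k)-p\delta+\frac kK\big(p(\delta-1)+n\big)=\frac kK\,L .$$

Let $x_0$ be the integer $k_0(\delta-1)/K-k_0\Delta$. By (2) and $\delta\equiv p\Delta$, we have $x\equiv(k/k_0)\,x_0\pmod n$. Moreover,

$$(K/k_0)\,x_0=\delta-1-K\Delta\equiv s\Delta-1\equiv r\pmod n .$$

Hence $\pi(lx_0)=lk_0/K=l\pi(x_0)$ for $l=1,\dots,K/k_0$. Modulo $n$, these points $lx_0$ include every integer in the interior of a ramp. By (1), $h(lx_0)=lh(x_0)$ for these $l$. The last of these values is $h(r)=0$, so all of them vanish. Thus $h=0$. ∎

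Together with Proposition 11, this tells exactly what the procedure of [5] produces from the other facets of $Q^2$.

**Corollary 17** *The trivial fill-in of (4) defines a facet of $P(n,r)$ if and only if $\delta=0$ or $s=p-1$. In all other cases it is strictly dominated by the facet in Theorem 16.* ∎

Example 6 has $s=p-1$, so the corollary contains Theorem 22 of [5].

**Example 18** Let $n=29$, $r=22$, $\Delta=12$ and $(a,p,m)=(2,5,3)$. Then $\delta=2$ and $(e_0,\dots,e_4)=(0,7,12,19,24)$, so $\epsilon=s=2$. Multiplied by 6, the facet (4) is $30v+57u+12y\ge138$. Definition 9 gives $(c_0,\dots,c_4)=(0,\,19/3,\,12,\,53/3,\,24)$. The resulting facet $\sum_i\eta_iw_i\ge138$ of $P(29,22)$ has

$$\begin{aligned}\eta=(&30,60,90,120,\mathbf{92},\mathbf{35},36,66,96,126,69,12,42,72,\\&102,\mathbf{103},\mathbf{46},\mathbf{18},48,78,108,138,81,24,54,84,114,57).\end{aligned}$$

The trivial fill-in has $150, 93, 132, 162, 105$ in the five marked positions.

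No automorphism turns this facet into a two-slope facet. Indeed, put $\eta_0=0$, read indices modulo 29, and suppose that $\eta_{x+t}-\eta_x$ takes only two values. These values must be $\eta_t$ and $-\eta_{-t}$. They are coprime, because the entries of $\eta$ have no common factor. This leaves $t=\pm6$ and $t=\pm16$. The first is excluded by $\eta_{12}-\eta_6=-23$, and the second by $\eta_3-\eta_{16}=-13$.

### 5.2 General staircase facets

The flats in Theorem 16 may be single points. When every flat has length at least one, rigidity decides the matter for an arbitrary staircase.

**Theorem 19** *Consider a staircase for $(n,r)$ in which $\rho$ is an integer and $\rho+1\le-c_{-1}$. Then $\sum_i\pi(i)w_i\ge1$ defines a facet of $P(n,r)$ if and only if the staircase is rigid.*

**Proof.** Every flat has length at least one, so it contains an integer, and $F(1)=0$.

Suppose that the staircase is rigid, and let $h$ be a perturbation. The function $g(x)=h(x)-h(1)x$ is additive on every pair on which $F$ is. It therefore takes a single value $g_j$ on the integer points of flat $j$. The map $x\mapsto r-x$ sends flat $j-1$ onto flat $m+1-j$, so

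$$g_{j-1}+g_{m+1-j}=g_m .$$

The integers $\lceil c_j\rceil$ and $\lceil c_{m+1-j}\rceil$ lie in flats $j$ and $m+1-j$. Their sum is $c_{m+1}$ or $c_{m+1}+1$, which lies in flat $m+1$. So

$$g_j+g_{m+1-j}=g_{m+1}.$$

Subtracting shows that $g_j-g_{j-1}$ is a constant $\mu$. Since $g_0=0$, we get $h(x)=h(1)x+\mu F(x)$ at all integer points of the flats. Taking $x=n$ and $x=r$ gives $nh(1)+p\mu=0$ and $rh(1)+m\mu=0$. As $L\ne0$, both $h(1)$ and $\mu$ vanish. Lemma 14 now gives $h=0$.

Conversely, let $d\neq0$ solve (9). For an integer $x$, put $h(x)=d_j$ if $x$ lies in the interior of ramp $j$, and $h(x)=0$ if $x$ lies in a flat. Then $h$ has period $n$, and $h(0)=h(r)=0$. Also $h\ne0$, because $d_j\ne0$ implies $c_j\notin Z$, and then $\lfloor c_j\rfloor$ is interior to ramp $j$. We claim that, for integers $x_1,x_2,x_3$,

$$\sum_lx_l=r,\quad \sum_lF(x_l)=m\quad\Longrightarrow\quad\sum_l h(x_l)=0.\tag{10}$$

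Put $j_l=\lceil F(x_l)\rceil$ and $t_l=j_l-F(x_l)\in[0,1)$. Then $x_l\ge c_{j_l}-\rho t_l$. The number $\kappa=\sum_lt_l=\sum_lj_l-m$ is 0, 1 or 2, and

$$r\ \ge\ \sum_lc_{j_l}-\kappa\rho\ \ge\ c_{m+\kappa}-\kappa\rho.\tag{11}$$

If $\kappa=0$, all three points lie in flats and (10) is clear. The value $\kappa=2$ is impossible, since $c_{m+2}\ge r+2\rho+1$.

If $\kappa=1$, equality holds throughout (11). So $x_l=c_{j_l}-\rho t_l$ for each $l$. Hence $\hat c_{j_l}\le\rho t_l$, and $(j_1,j_2,j_3)$ is tight. Furthermore $h(x_l)=d_{j_l}$. This holds by definition if $t_l>0$. If $t_l=0$, both sides vanish, because $c_{j_l}=x_l$ is an integer. Now (9) gives (10).

Finally, let $F(x)+F(x')=F(x+x')$. Applying (10) to $(x,\,x',\,r-x-x')$ and to $(0,\,x+x',\,r-x-x')$ gives $h(x)+h(x')=h(x+x')$. So $h$ is a nonzero perturbation, and $\pi$ is not a vertex. ∎

If all $c_j$ are integers, rigidity is automatic, and the theorem reduces to a case of the two-slope theorem [9]. In general, it allows the MIR function in Definition 9 to be replaced by other facets.

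**Corollary 20** *Let $0<s<p$, and let $\theta$ define a nontrivial facet of $P(p,s)$. Let $\rho\ge2$ be an integer such that*

$$\lambda=r+\rho-ns/p>0,\qquad \rho+1+\lambda\,\theta(-1)\le n/p .$$

*Then $c_j=nj/p+\lambda\theta(j)$ and $m=s-1$ form a staircase that defines a facet of $P(n,r)$.*

*If $n\ge10p$ and $|r-ns/p|\le n/(2p)$, then a single $\rho$ works for all $\theta$, and distinct $\theta$ give distinct facets.*

**Proof.** We have $L=n+p(\lambda-\rho)>0$. The other conditions of Definition 7, and the bound $\rho+1\le-c_{-1}$, follow directly from the hypotheses. Lemma 15 and Theorem 19 give the first statement.

For the second, let $D=ns/p-r$ and $\rho=\max\{2,\lfloor D\rfloor+1\}$. Then $\lambda=\rho-D>0$, and

$$\rho+1+\lambda\theta(-1)\le2\rho-D+1\le5+n/(2p)\le n/p .$$

Since $\rho\ge2$, there is for each $j$ an integer $x$ with $j-1<F(x)<j$, and then $c_j=x+\rho(j-F(x))$. So the facet determines $(c_j)$, and hence $\theta$. ∎

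Other ways to build facets from smaller ones include homomorphic lifting [8], tilting [3] and sequential merging [6]. Those constructions form the new coefficients from the values of the old function. Here $\theta$ fixes the positions of the ramps, and $p$ need not divide $n$.

## 6 Concluding Remarks

We have shown that the link between $Q^2$ and $P(n,r)$ found in [5] holds for every nontrivial facet of $Q^2$ and for all rational nonintegral data. The trivial fill-in suffices exactly when $\delta=0$ or $s=p-1$. Otherwise one MIR correction of the breakpoints is enough. Scaled versions of all our facets follow from Gomory's automorphism and homomorphism theorems [8], just as in [5].

For rows with continuous variables one can always arrange $\epsilon\ge2$, by doubling $n$, $r$ and $\Delta$. The function in (6) then dominates the trivial fill-in on the whole line. It is minimal and has two slopes, so it is also extreme for the infinite group problem [9].

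Theorem 12 concerns the mixed-integer set $Q$, with continuous variables treated as in (8). It makes no claim about the pure integer case. We have not tested staircase inequalities computationally. We also do not know whether a similar closed formula exists for sets with two nonnegative integer variables.
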